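# Stability in matching markets with random acceptance: a sharp factor of two under Plackett–Luce choice

Claude

*Autonomous unpublished manuscript*

**Keywords:** Matching markets; Stable matching; Relative feedback; Multi-armed bandits; Approximate equilibrium

## Abstract

When arms accept applicants by a fixed ranking, the Gale–Shapley theorem gives an outcome in which no player gains by applying elsewhere. Recent work on bandit learning lets arms accept at random, following the Plackett–Luce model. A classical stable matching can then leave players with arbitrarily large relative gains from moving. We determine how much of the guarantee survives. Call an assignment of players to arms $\alpha$-stable if no player can multiply its expected reward by more than $\alpha$ by moving. We prove that every Plackett–Luce market, with arbitrary arm capacities, has a $2$-stable assignment. For every $\alpha<2$, some such market has no $\alpha$-stable assignment, and deciding existence is NP-hard. For unit capacities and publicly observed winners, we give a cooperative decentralized algorithm that learns a $2$-stable assignment up to additive error $\epsilon$ in $\tilde O(\max\{N,K\}/\epsilon^2)$ rounds, where $N$ and $K$ count players and arms. It needs no preference gap and is optimal up to logarithmic factors when $N\le K$. Finally, for unit capacities and performance noise with a positive log-concave density, we show that a constant factor is guaranteed exactly when the upper tail of the noise has a smaller decay rate than the lower tail. Gaussian and logistic noise admit no constant factor.

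## 1. Introduction

Two-sided matching markets model labor markets, school admission and many online platforms [1,2]. Their central solution concept is stability. Suppose that each player (a worker) applies to one arm (an employer), and each arm accepts its favorite applicant. The stable matchings are then the outcomes in which no player gains by applying elsewhere [3]. Gale and Shapley [1] proved that one always exists.

Participants seldom know their preferences in advance. The literature on bandit learning in matching markets asks how quickly repeated interaction can reach stability [4–7], and it usually treats an arm's decision as deterministic. Kong, Zhang, Huang, Zhang and Li [8] observed that applicants' performances fluctuate, and modeled each decision as a Plackett–Luce (PL) lottery. Their algorithm learns the player-optimal stable matching for the rankings induced by the PL weights. They name incentives and many-to-one markets as open directions.

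Random acceptance also changes which outcomes players are willing to keep. Consider two players who both value arm $1$ at $1$ and arm $2$ at a small $\eta$. Let their weights at arm $1$ be $2$ and $1$. The unique stable matching gives the second player the reward $\eta$. By applying to arm $1$, that player would earn $1/3$ in expectation. A player who has learned this market therefore leaves its stable partner.

This raises a question that precedes sample complexity: does a market with random acceptance have any outcome that players will keep, and can it be learned? In this paper, we answer it with the optimal constant. An assignment is *$\alpha$-stable* if no player can gain more than a factor $\alpha$ by moving.

- **Existence.** Every PL market has a $2$-stable assignment, whatever the capacities of the arms (Theorem 1).
- **Optimality.** No factor below $2$ can be guaranteed, under PL or under any other continuous performance noise that is unbounded above (Theorem 2). For PL markets with unit capacities, every fixed factor above $2$ is attainable in polynomial time. Attaining a factor below $2$ is NP-hard even when a $1$-stable assignment exists (Corollary 1).
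- **Learning.** With the unit capacities and public relative feedback of [8], cooperating players can learn a $2$-stable assignment up to additive error $\epsilon$ in $\tilde O(\max\{N,K\}/\epsilon^2)$ rounds. This is optimal up to logarithmic factors for $N\le K$ (Theorem 3).
- **Other noise.** For unit capacities, we characterize the positive log-concave noise densities under which some constant factor is guaranteed (Theorem 4). Every symmetric one, including the Gaussian, fails.

## 2. Related work

Bandit learning in matching markets has been studied for regret [4,5] and for pure exploration [6,7]. The closest model is that of Kong et al. [8]. Their bound has the form $O(NK\epsilon_0^{-2}\log(NK2^N/(\delta\epsilon_0^4)))$, where $\epsilon_0$ is a gap between acceptance probabilities. Our target differs from theirs, and our bound involves no gap. Etesami and Srikant [3] study the application game with deterministic arms.

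Our game belongs to the family of singleton congestion games. Milchtaich [9] proved that pure equilibria exist for player-specific payoffs and equal weights, and can fail for unequal weights. Ackermann et al. [10] extended existence to deterministic priorities. Player-specific linear costs with one weight per player are studied in [11,12], and proportional sharing with resource-dependent weights in [13]. A recent preprint [14] obtains near-exact equilibria for resource-dependent weights in large games with finitely many player types. We know of no earlier constant-factor guarantee for arbitrary values and weights. Christodoulou et al. [15] study approximate equilibria of weighted games with common cost functions. Corollary 1 uses their idea of turning a nonexistence example into a hardness result.

Our algorithm follows the scheme of deferred acceptance with contracts [16,17]. Its rejection rule is closest to those for unsplittable stable marriage [18] and for budget-constrained matching by Kawase and Iwasaki [19]. The latter also obtain sharp approximation thresholds, for the gain of a hospital with a budget. Our learning procedure borrows the idea of sorting and clustering PL weights from Chierichetti et al. [20], who learn one PL model by sequential queries. Here $K$ models must be learned at once, while each player visits only one arm per round.

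## 3. Setting

There are $N$ players and $K$ arms. Player $i$ has a value $\mu_{i,j}\in(0,1]$ for arm $j$ and a skill $\theta_{i,j}\in\mathbb R$ there. Arm $j$ has a capacity $c_j\ge1$.

In each round, an applicant $i$ at arm $j$ has performance $\theta_{i,j}+\xi$. The noise terms $\xi$ are independent draws from a continuous distribution $F$. The arm accepts its $c_j$ best performers, or all applicants if there are fewer. Write $P_j(i\mid S)$ for the probability that $i$ is accepted when the applicants are $S\ni i$. This probability does not increase when rivals are added.

A *PL market* has standard Gumbel noise and weights $w_{i,j}=e^{\theta_{i,j}}$. Equivalently, applicant $i$ has an exponential clock of rate $w_{i,j}$, and the first $c_j$ clocks to ring are accepted. For $c_j=1$, this is the model of [8]:
$$P_j(i\mid S)=\frac{w_{i,j}}{\sum_{k\in S}w_{k,j}}.$$

An *assignment* $A\in[K]^N$ sends each player to one arm. Several players may apply to the same arm, so an assignment induces a random matching. Let $S_j=\{i:A_i=j\}$. We call $P_j(i\mid S_j\cup\{i\})$ the *chance* of $i$ at $j$, whether or not $A_i=j$. Define the payoffs
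$$u_i(j,A)=\mu_{i,j}P_j(i\mid S_j\cup\{i\}),\qquad u_i(A)=u_i(A_i,A).$$

**Definition 1.** For $\alpha\ge1$ and $\epsilon\ge0$, an assignment $A$ is *$(\alpha,\epsilon)$-stable* if $u_i(j,A)\le\alpha u_i(A)+\epsilon$ for all $i,j$. It is *$\alpha$-stable* if this holds with $\epsilon=0$.

Thus $1$-stable assignments are the pure Nash equilibria of the application game.

## 4. Aspiration Gale–Shapley algorithm

In this section, we present the aspiration Gale–Shapley (AGS) algorithm for a known PL market. Unknown markets are treated in Section 5.

For a set $S$ of applicants at arm $j$, let $m_j(S)$ be the expected time at which the $c_j$-th clock rings. Set $m_j(S)=\infty$ if $|S|<c_j$. This quantity does not increase when $S$ grows. For unit capacity, it is the reciprocal of the total weight of $S$.

Each player keeps an aspiration $b_i$, the payoff it currently asks for. To earn $b_i$ at arm $j$, it needs the chance $b_i/\mu_{i,j}$. It proposes only where this demand is at most $1/2$, since the other arms cannot give it more than $2b_i$.

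> **Algorithm 1** Aspiration Gale–Shapley.
>
> 1. Input: a PL market and $\gamma\in(0,1]$. Set $b_i=\frac12\max_j\mu_{i,j}$ and $S_j=\emptyset$ for all $i,j$.
> 2. While some player $i$ belongs to no $S_j$, perform Lines 3–5.
> 3. If every arm $j$ with $\mu_{i,j}\ge2b_i$ has rejected $i$ at its current aspiration, set $b_i\leftarrow b_i/(1+\gamma)$.
> 4. Choose an arm $j$ with $\mu_{i,j}\ge2b_i$ that has not rejected $i$ at its current aspiration. Add $i$ to $S_j$, with *demand* $q_i=b_i/\mu_{i,j}$ and *index* $r_i=q_i/w_{i,j}$.
> 5. Let $k\in S_j$ have the largest index. If $m_j(S_j\setminus\{k\})\le2r_k$, reject $k$, remove it from $S_j$, and repeat this line.
> 6. Return the assignment given by the sets $S_j$.

### 4.1. Theoretical results

Let $u_{\min}=\min_{i,j}\mu_{i,j}P_j(i\mid[N])>0$.

**Theorem 1.** *Every PL market, with arbitrary capacities, has a $2$-stable assignment. AGS returns a $2(1+\gamma)$-stable assignment after at most $NK(2+\log_{1+\gamma}(1/u_{\min}))$ proposals. For unit capacities and rational values and weights, it runs in time polynomial in the input length and $1/\gamma$.*

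The factor cannot be improved, even by changing the noise.

**Theorem 2.** *Let $F$ be continuous with $F(x)<1$ for all $x$. For every $\alpha\in[1,2)$ and integer $c\ge1$, some market with noise $F$ and all capacities equal to $c$ has no $\alpha$-stable assignment.*

**Corollary 1.** *Fix $\alpha\in[1,2)$. For PL markets with unit capacities and rational values and weights, it is NP-hard to distinguish those with a $1$-stable assignment from those with no $\alpha$-stable assignment.*

### 4.2. Proof of Theorem 1

We fix an arm and omit its subscript in the next three lemmas. The first relates acceptance probabilities to $m$.

**Lemma 1.** *Let $i,k\in S$ and $|S|>c$.*

*(a) With $x=w_i\,m(S\setminus\{i\})$, we have $x/(1+x)\le P(i\mid S)\le x$.*

*(b) If $w_i\le w_k$, then $P(i\mid S)/w_i\ge P(k\mid S)/w_k$.*

The second shows that all demands are met when Line 5 stops rejecting.

**Lemma 2.** *Suppose all demands in $S$ are at most $1/2$, player $k$ has the largest index in $S$, and $m(S\setminus\{k\})>2r_k$. Then $P(i\mid S)\ge q_i$ for all $i\in S$.*

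An arm's competition can weaken during the run, because a strong applicant may be removed. The third lemma shows that earlier rejections remain justified.

**Lemma 3.** *Once an arm has rejected a proposal of index $r$, its held set $S$ satisfies $m(S)\le2r$ at all later times.*

The proofs of the lemmas and of Corollary 1 are in Appendix A.

**Proof of Theorem 1.** If arm $j$ rejects player $i$ at aspiration $b$, Lemma 1(a) gives $u_{\min}\le\mu_{i,j}w_{i,j}\cdot2r_i=2b$. A player's most valued arm is always eligible, so it lowers its aspiration only after a rejection at that aspiration. Aspirations start at or below $1/2$, and a player makes at most $K$ proposals at each. This gives the bound on proposals. For unit capacities, each step is an explicit rational computation and $\log(1/u_{\min})$ is polynomial in the input length.

Let $A$ be the output. Lemma 2 gives $u_i(A)\ge b_i$ for the final aspiration $b_i$. Fix $j\ne A_i$ and put $b^+=(1+\gamma)b_i$. If $\mu_{i,j}<2b^+$, then $u_i(j,A)<2b^+$. Otherwise $b_i$ is not the initial aspiration, and arm $j$ rejected $i$ at aspiration $b^+$. Lemmas 1(a) and 3 then give
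$$u_i(j,A)\le\mu_{i,j}w_{i,j}\,m_j(S_j)\le2b^+.$$
Hence $A$ is $2(1+\gamma)$-stable.

There are finitely many assignments, so one of them is returned for arbitrarily small $\gamma$. That assignment is $2$-stable. □

### 4.3. Proof of Theorem 2

Fix $\alpha\in[1,2)$ and begin with unit capacities. In the construction, values may be any nonnegative numbers. A player *uses* the arms at which its value is positive. Unspecified values and skills are zero. All chances are positive because the noise is unbounded above. In an $\alpha$-stable assignment, every player therefore sits at an arm it uses.

We build an arm that looks easy to win until a particular player arrives, and is crowded once that player is there.

**Definition 2.** A *$(\beta,\sigma)$-trap* consists of internal players, internal arms, an internal arm $g$ called the *entrance*, a skill $\theta$, and a number $\pi>0$. Internal players use only internal arms. From outside, the trap may be used only at $g$, by one *guest* of skill $\theta$ and at most two *followers* of skill $0$. In every $\alpha$-stable assignment of any market containing the trap in this way, the following must hold.

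- **(T1)** If the guest is not at $g$, its chance at $g$ is at least $1-\sigma$, and each follower's chance at $g$ is at least $\pi$.
- **(T2)** If the guest is at $g$, its chance there is at most $\beta$, and each follower's chance at $g$ is at most $\sigma\pi$.

Call $\beta$ *attainable* if a $(\beta,\sigma)$-trap exists for every $\sigma\in(0,1)$.

The main step builds a stronger trap from weaker ones.

**Lemma 4.** *The number $1$ is attainable. If $\beta$ is attainable and $\beta'\in(0,1)$ satisfies $\alpha^2\beta(1-\beta')<1$, then $\beta'$ is attainable.*

**Proof of Theorem 2.** Choose $\eta$ such that $1/\eta$ is a positive integer, $\alpha(1+\eta)<2$ and $\eta<1/(2\alpha^2)$. For every $\beta$,
$$\alpha^2\beta\bigl(1-(\beta-\eta)\bigr)\le\frac{\alpha^2(1+\eta)^2}{4}<1.$$
By Lemma 4, the numbers $1,1-\eta,\dots,\eta$ are all attainable.

Take an $(\eta,1/2)$-trap and a guest who values its entrance at $1$. Give the guest a private arm of value $v$, where $\alpha\eta<v<1/(2\alpha)$. In an $\alpha$-stable assignment, (T2) rules out the guest being at the entrance, and (T1) rules out its private arm. So no such assignment exists.

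Each of the finitely many assignments violates stability by a strict inequality. To obtain capacity $c$, add to each arm $c-1$ players who use only that arm. As their skills tend to infinity, the other players' chances converge to their unit-capacity values, so the violations persist. They also persist when zero values are replaced by small enough positive ones. Finally, rescale each player's values into $(0,1]$. □

### 4.4. Discussions

**Origin of the constant.** A guest who wins with probability $\beta$ leaves the share $1-\beta$ to a crowd of identical rivals, whatever the noise. Lemma 4 can deepen a trap as long as $\alpha^2\beta(1-\beta)<1$. The hardest point is $\beta=1/2$, which is also the largest demand that AGS allows.

**Congestion games.** In a PL market with unit capacities, $1/u_i$ is the total weight at the chosen arm times a player-specific coefficient. Hence $2$ is also the exact existence threshold for approximate pure equilibria in singleton congestion games with resource-dependent weights and player-specific linear costs.

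## 5. Unknown preferences

We now consider PL markets with unit capacities in which both $\mu$ and $w$ are unknown. The feedback is that of [8]. In each round, a player applies to one arm or abstains, and everyone observes each arm's winner. An accepted player privately observes an independent $1$-subgaussian reward with mean $\mu_{i,j}$. Players know $N$, $K$ and their own distinct indices, and they follow the algorithm.

Since AGS may make many proposals, the players do not run it on the real market. They estimate the market and then each simulate AGS on the same estimate. This requires estimating $P_j(i\mid S)$ for every set $S$. Additively accurate duels do not suffice, because many negligible rivals can together form strong competition.

The algorithm has four phases:

1. Sort the players approximately at every arm, using duels.
2. Run duels between positions a power of two apart, and group players of similar weight.
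3. Test a representative of each group against crowds from nearby weaker groups.
4. Estimate and announce the values, then simulate AGS.

Contests at different arms run in parallel. The details are in Appendix B.

### 5.1. Sample complexity analysis

**Theorem 3.** *Let $n=\max\{N,K\}$ and $\epsilon,\delta\in(0,1/8]$. In the model of this section, the players agree on a $(2,\epsilon)$-stable assignment with probability at least $1-\delta$ after*
$$O\!\left(\frac{n}{\epsilon^2}\,\mathrm{polylog}\!\left(\frac n\epsilon\right)\log\frac1\delta\right)$$
*rounds. For $K\ge2$, every algorithm with this guarantee needs $\Omega(K\epsilon^{-2}\log(1/\delta))$ rounds in expectation on some market.*

No separation between weights or values is assumed, and weight ratios may be arbitrarily large.

## 6. Other noise distributions

Theorem 2 shows that none of the noise distributions it covers gives a better factor than PL. We now determine when any constant factor is possible.

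Suppose $F$ has a log-concave density $f$ that is positive on $\mathbb R$, and write $\bar F=1-F$. Then $f/\bar F$ is nondecreasing and $f/F$ is nonincreasing [21]. Define the tail rates
$$\lambda_+=\lim_{x\to\infty}\frac{f(x)}{\bar F(x)},\qquad\lambda_-=\lim_{x\to-\infty}\frac{f(x)}{F(x)},$$
both in $(0,\infty]$.

**Theorem 4.** *Consider markets with unit capacities and such a noise distribution $F$.*

*(a) If $\lambda_+<\lambda_-$, there is a finite $\alpha$, depending only on $F$, such that every market has an $\alpha$-stable assignment.*

*(b) If $\lambda_+\ge\lambda_-$, including when both are infinite, then for every $\alpha\ge1$ some market has no $\alpha$-stable assignment.*

Gumbel noise has $\lambda_+=1$ and $\lambda_-=\infty$. Symmetric noise has $\lambda_+=\lambda_-$, so Gaussian, logistic and Laplace noise fall under (b).

The two cases differ in how a very weak applicant wins. Under (a), it wins by performing exceptionally well, and one number describes the competition up to a constant factor. Under (b), its chance against a single rival depends on that rival performing exceptionally badly. Strong and weak applicants can then disagree sharply about which of two groups is harder to beat. The proof is in Appendix C.

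## 7. Conclusion

Under Plackett–Luce acceptance, the Gale–Shapley guarantee survives with a factor of exactly $2$, for one-to-one and many-to-one markets. For unit capacities and public winners, cooperating players can learn such an outcome up to an additive error without any preference gap. Under Gaussian noise, no constant factor survives.

Three questions remain outside these results. Our counterexamples use skills that vary across arms, so they do not determine the best factor when each player has one skill. The learning algorithm does not cover larger capacities. Finally, our incentive guarantee concerns the final assignment and does not cover manipulation during exploration.

## Appendix A. Proof of Lemmas and Corollary 1

**Proof of Lemma 1.** Part (a) is a standard argument about residual lifetimes, and part (b) is a known property of successive sampling (see [22]). We include both proofs.

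Let $T_i$ be the clock of $i$. Let $\tau$ be the $c$-th ringing time in $S\setminus\{i\}$, with mean $m$. Put $P=P(i\mid S)=\Pr(T_i<\tau)$. Then
$$P=\mathbb E[1-e^{-w_i\tau}]=w_i\,\mathbb E\min\{T_i,\tau\}\le w_im.\tag{1}$$

Condition on $T_i$ and on the set of rivals' clocks that have rung by then, and suppose there are $s<c$ of them. The remaining clocks are fresh exponentials, and $\tau-T_i$ is their $(c-s)$-th ringing time. This is at most the $c$-th ringing time after fresh copies of the $s$ rung clocks are added back. Its conditional mean is therefore at most $m$. Thus
$$m=\mathbb E\min\{T_i,\tau\}+\mathbb E(\tau-T_i)^+\le P/w_i+Pm,$$
which proves (a).

For (b), assume $i\ne k$. Let $Z_t$ count the clocks of $S\setminus\{i,k\}$ that have rung by time $t$. By (1),
$$\frac{P(i\mid S)}{w_i}=\int_0^\infty\Bigl(e^{-w_it}\Pr(Z_t<c-1)+e^{-(w_i+w_k)t}\Pr(Z_t=c-1)\Bigr)dt.$$
Exchanging $i$ and $k$ only replaces $e^{-w_it}$ by $e^{-w_kt}$, which is no larger. □

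**Proof of Lemma 2.** If $|S|\le c$, everyone is accepted. Otherwise, first let $w_i\ge w_k$. The set $S\setminus\{i\}$ arises from $S\setminus\{k\}$ by slowing at most one clock. Hence $m(S\setminus\{i\})\ge m(S\setminus\{k\})>2r_i$, and Lemma 1(a) gives
$$P(i\mid S)\ge\frac{2q_i}{1+2q_i}\ge q_i.$$
This includes $i=k$. If $w_i<w_k$, Lemma 1(b) gives $P(i\mid S)\ge w_iq_k/w_k=w_ir_k\ge q_i$. □

**Proof of Lemma 3.** Let $R\subseteq S$ be the held players with index at most $r$. We show that $m(R)\le2r$ always holds.

Immediately after any rejection of index $r'\le r$, every remaining index is at most $r'$. Then $R=S$ and $m(R)\le2r'\le2r$. This covers the original rejection. A rejection of index larger than $r$ leaves $R$ unchanged, and an arrival can only enlarge $R$. Finally, $m(S)\le m(R)$. □

**Proof of Lemma 4.** Let $\varphi(s)=\mathbb E[F(\theta+\xi)^s]$ be the probability that a guest of skill $\theta$ beats $s$ rivals of skill $0$. For fixed $s$, it tends to $1$ as $\theta\to\infty$. For fixed $\theta$, it decreases to $0$ as $s\to\infty$.

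A single arm without internal players is a $(1,\sigma)$-trap when $\pi=1/2$ and $\theta$ is large. This proves the first claim.

*Parameters.* Fix $\sigma$. By hypothesis, we can choose $\rho$ and then an integer $n\ge1$ such that
$$\alpha\rho(1-\beta')<1,\qquad\frac{\rho n}{n+4}>\alpha\beta.\tag{2}$$
Set $\pi=1/(n+2)$. Choose $\theta$ with $\varphi(n+2)\ge1-\sigma$ and $1-\varphi(1)\le\sigma\pi$. Let $k\ge0$ be least with $\varphi(n+k)\le\beta'$.

*Construction.* The following internal players use the new entrance $g$, all with skill $0$:

- $n-1$ residents, who use only $g$;
- probes $x_0,\dots,x_k$, where $x_t$ values $g$ at $\rho(n+t)$;
- loaders $y_1,\dots,y_k$, who value $g$ at $1$.

Let $\ell>0$ be the least payoff of a probe or loader at $g$ when all these players, the guest and two followers are present. Choose $V>\alpha\max\{1,\rho(n+k)\}$. Then choose $\sigma'>0$ so that
$$\alpha\sigma'V<\ell,\qquad\alpha\rho(1-\beta')<1-\sigma'.\tag{3}$$

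Add $k$ disjoint copies of a $(\beta,\sigma')$-trap, with parameter $\pi'$ and entrances $g_0,\dots,g_{k-1}$. The guest of $g_t$ is $x_t$, who values it at $1$. Its followers are $x_{t+1}$ and $y_{t+1}$, who value it at $V/\pi'$.

*Structure of a stable assignment.* Fix an $\alpha$-stable assignment. If $x_t$ is not at $g_t$, each of its followers can earn at least $V$ there. By the choice of $V$, both are at $g_t$. If $x_t$ is at $g_t$, they can earn at most $\sigma'V$ there. By (3), neither is at $g_t$.

Let $t$ be the least index below $k$ for which $x_t$ is not at $g_t$, and put $t=k$ if there is none. Then $y_1,\dots,y_t$ and $x_t$ are at $g$. By induction, $x_s$ and $y_s$ are at $g_{s-1}$ for all $s>t$. So exactly $n+t$ internal players are at $g$.

*Verification of (T2).* Suppose the guest is at $g$ and $t<k$. By symmetry and the minimality of $k$, the chance of $x_t$ at $g$ is at most
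$$\frac{1-\varphi(n+t)}{n+t}<\frac{1-\beta'}{n+t}.$$
Its payoff is below $\rho(1-\beta')$, while moving to $g_t$ gives at least $1-\sigma'$. By (3), this violates stability. Hence $t=k$, and the guest's chance is at most $\varphi(n+k)\le\beta'$. A follower at $g$ must beat the guest, so its chance is at most $1-\varphi(1)\le\sigma\pi$.

*Verification of (T1).* Suppose the guest is not at $g$ and $t\ge1$. Then $x_{t-1}$ earns at most $\beta$ at $g_{t-1}$. At $g$ it would be one of at most $n+t+3$ equally skilled applicants, earning at least
$$\frac{\rho(n+t-1)}{n+t+3}\ge\frac{\rho n}{n+4}>\alpha\beta.$$
This violates stability, so $t=0$. The guest's chance at $g$ is then at least $\varphi(n+2)\ge1-\sigma$. Each follower's chance is at least $1/(n+2)=\pi$. □

**Proof of Corollary 1.** Take a unit-capacity PL market $\mathcal M$ with no $\alpha$-stable assignment. Since all violations are strict, we may take its data rational. Let it have $n_0$ players, and let $u_0$ be its value of $u_{\min}$.

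Given a 3-CNF formula with $M$ clauses, add one arm per literal and one *alarm* arm. Choose an integer $W>\max\{8M^2,\,6n_0/u_0\}$.

- Each variable has a player who uses its two literal arms, with value $1$ and weight $W$.
- Each clause has a player who uses its literal arms with value $1$ and weight $1$. It also uses the alarm, with value $1/(2M)$ and weight $W$.
- Each player of $\mathcal M$ also uses the alarm, with value $3n_0$ and weight $1$.

Suppose the formula has a satisfying truth assignment. Put each variable player at its false literal and all players of $\mathcal M$ at the alarm. Put each clause player at one of its true literals, minimizing the sum of squared numbers of applicants. No clause player gains by switching true literals. Each earns at least $1/M$, more than at any other arm. Variable players earn $1$, and players of $\mathcal M$ earn $3$. This assignment is $1$-stable.

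Suppose the formula is unsatisfiable and an $\alpha$-stable assignment exists. Some clause has variable players at all its literals. Its player can earn at most $1/W$ there and at least $1/(4M^2)$ at the alarm, so it is at the alarm. Players of $\mathcal M$ can then earn at most $3n_0/W<u_0/2$ at the alarm. They therefore form an $\alpha$-stable assignment of $\mathcal M$, a contradiction.

Both arguments remain valid if each zero value is replaced by a positive number below half the least possible payoff at a used arm. Rescaling completes the reduction. □

## Appendix B. Algorithm details and proof of Theorem 3

All choices below are made by fixed deterministic rules from public observations, so the players agree on them.

### B.1. Parallel tests

A *test* consists of an arm, a leader $h$ and a nonempty crowd $B\not\ni h$. It is run with some fixed $B'\subseteq B$ of size at least $|B|/2$. The players in $B'\cup\{h\}$ repeatedly apply to the arm, and everyone records the leader's winning frequency.

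**Lemma 5.** *Suppose each arm and each player occurs in at most $D$ of $Q$ given tests. The sets $B'$ can be chosen, and the tests divided into $O(D\log(2Q))$ slots, so that tests in one slot share no arm or participating player.*

**Proof.** Activate each outstanding test independently with probability $1/(8D)$. Condition on a given test being active. Its arm, its leader and each crowd member individually occur in another active test with probability at most $1/8$. By Markov's inequality, more than half of its crowd does so with probability at most $1/4$.

Thus, with probability at least $1/2$, the arm, the leader and at least half of the crowd have no conflict. All such tests can run together on their unconflicted members. Some outcome therefore completes a fraction at least $1/(16D)$ of the outstanding tests. Repeat. □

Put $L=\lceil\log_2(n/\epsilon)\rceil$ and $\zeta=\epsilon/(CL^3)$, where $C$ is a sufficiently large absolute constant. The algorithm uses $O(n^2L^2)$ tests. Each slot lasts $O(\zeta^{-2}\log(nL/\delta))$ rounds, and unscheduled players abstain. Hoeffding's inequality applies to each test conditionally on the past. With probability at least $1-\delta/2$, every estimate is therefore within $\zeta$ of its true value. Assume this event.

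### B.2. Learning the acceptance probabilities

We describe each phase for one arm and omit its subscript. The corresponding tests of all arms are scheduled together by Lemma 5.

*Phase 1.* Run a sorting network of depth $d=O(L^2)$ [23], deciding each comparison by the estimate from a duel. Each layer has $D\le n$.

A comparison can err only if the two log-weights differ by at most $5\zeta$. An exact comparator layer does not increase distances in the maximum norm. The final log-weights are therefore within $5d\zeta$ of the sorted sequence. Numbering players by their final positions, we have
$$w_k/w_l\le e^{10d\zeta}\qquad(k<l).$$

*Phase 2.* Run a duel for each pair of positions whose difference is a power of two. Here $D=O(nL)$.

Call a positive weight vector *consistent* if it reproduces, within $\zeta$, all estimates collected so far from Phase 2 onward. The true vector is consistent. For a tested pair $k<l$, the higher position wins with probability $1/(1+w_k/w_l)$. So any consistent $w'$ gives this ratio to within $O(\zeta)$.

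Any two positions are joined by at most $L$ increasing tested steps. Each ratio along the way is at most $1+O(d\zeta)$, and $Ld\zeta=O(1)$. Telescoping the products gives
$$\left|\frac{w'_k}{w'_l}-\frac{w_k}{w_l}\right|\le\eta\qquad(k<l)\tag{4}$$
for some $\eta=\Theta(L\zeta)$.

Choose a consistent $\tilde w$ and group the players by $\lfloor\log_2\tilde w_k\rfloor$. List the nonempty groups in increasing order as $B_1,B_2,\dots$, and choose a leader $h_s\in B_s$. Every consistent $w'$ has two properties.

- **(G1)** If $\tilde w_k\le2\tilde w_l$, then $w'_k/w'_l\le3$, and this ratio is within $O(\eta)$ of $w_k/w_l$.
- **(G2)** For a suitable $R=O(\log(n/\eta))=O(L)$, if $k\in B_s$, $l\in B_t$ and $t-s>R$, then $w'_k/w'_l\le\eta/n$.

For $k<l$, (G1) follows from (4). For $k>l$, apply (4) to the inverse ratio, which is at least $1/2-2\eta$. For (G2), players at least two groups apart have $\tilde w$-ratio below $1/2$. By (G1), their $w'$-ratio is at most $2/3$. Multiplying such ratios proves the claim.

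*Phase 3.* For all $s,t$ with $1\le t-s\le R$, and all integers $a\ge0$ with $2^a\le|B_s|$, test $h_t$ against the first $2^a$ members of $B_s$. Here $D=O(nL^2)$. Afterwards, choose any consistent vector $\hat w$.

**Lemma 6.** *For all $S$ and $i\in S$, the acceptance probabilities under $\hat w$ and $w$ differ by $O(R\eta)$.*

**Proof.** Let $B_t$ be the highest group that meets $S$. For a set $U$, put $y(U)=\sum_{k\in U}w_k/w_{h_t}$, and define $\hat y(U)$ likewise. By (G1), $y(S)\ge1/3$. We claim that
$$|\hat y(U)-y(U)|=O(\eta)(1+y(U))\qquad\text{for }U\subseteq B_s,\quad t-R\le s\le t.\tag{5}$$

For $s=t$, this follows from (G1). Let $s<t$. Within $B_s$, weight ratios lie in $[1/3,3]$ and agree under $w$ and $\hat w$ up to a factor $1\pm O(\eta)$. Hence there is a number $z$, independent of $U$, with
$$\hat y(U)=z(1\pm O(\eta))\,y(U).$$

Let $C_a$ be the crowd that actually faced $h_t$ in the test of nominal size $2^a$. Take the largest $a$ with $y(C_a)\le3$. It exists because $C_0$ is a singleton. Consistency gives $|\hat y(C_a)-y(C_a)|=O(\zeta)$, so
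$$|z-1|=O\bigl(\eta+\zeta/y(C_a)\bigr).$$

If $a$ is the largest tested exponent, then $|C_a|\ge|B_s|/4$ and $y(U)\le36y(C_a)$. Otherwise $3<y(C_{a+1})\le36y(C_a)$. In both cases $y(U)/y(C_a)\le36(1+y(U))$, and (5) follows.

Sum (5) over the groups, and use (G2) for those below $B_{t-R}$. This gives $|\hat y(S)-y(S)|=O(R\eta)\,y(S)$. Also $|\hat y(\{i\})-y(\{i\})|=O(\eta)$. Since $P(i\mid S)=y(\{i\})/y(S)$, the lemma follows. □

For large $C$, the error in Lemma 6 is at most $\epsilon/24$.

### B.3. Completing the proof

*Phase 4.* The players visit the arms in round-robin order without collisions, for $O(n\epsilon^{-2}\log(n/\delta))$ rounds. With probability at least $1-\delta/2$, this gives estimates $\hat\mu_{i,j}\in(0,1]$ of $O(\log(1/\epsilon))$ bits, all within $\epsilon/24$ of the true values.

A player announces a bit by applying to a reserved arm or abstaining. Since $\min\{N,K\}$ players can do this at once, all estimates become public in $O(n\log(1/\epsilon))$ rounds. Everyone then runs AGS on $(\hat\mu,\hat w)$ with $\gamma=\epsilon/4$.

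Every estimated payoff is at most $1$ and within $\epsilon/12$ of the true payoff. By Theorem 1, the output satisfies
$$u_i(j,A)\le2u_i(A)+3\cdot\frac{\epsilon}{12}+2\gamma\le2u_i(A)+\epsilon.$$
Phases 1–3 use $O(nL^3)$ slots, which gives the stated number of rounds.

*Lower bound.* Use Gaussian rewards of variance $1$. At every arm, give player $1$ weight $N$ and all others weight $1$, so player $1$ always has chance at least $1/2$. In the base market, it values every arm at $\epsilon$. In alternative $j$, its value for arm $j$ is raised to $8\epsilon$.

A $(2,\epsilon)$-stable assignment in alternative $j$ must have $A_1=j$, because $4\epsilon>2\epsilon+\epsilon$. In the base market, at least $K-1$ arms satisfy $\Pr(A_1=j)\le1/2$. For each of them, let $T_j$ count the rewards that player $1$ receives from $j$. The change-of-measure inequality [24, Lemma 1] bounds the divergence of the observations below by the binary divergence of any output event. Thus, in the base market,
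$$\frac{(7\epsilon)^2}{2}\,\mathbb E[T_j]\ge\mathrm{kl}\!\left(\tfrac12,1-\delta\right)\ge\frac12\log\frac1{4\delta}.$$
The number of rounds is at least $\sum_jT_j$, which proves the bound. □

## Appendix C. Proof of Theorem 4

For a nonempty set $S$ of applicants at an arm, let $M_S$ be their best performance. Its distribution function is $H_S(x)=\prod_{i\in S}F(x-\theta_i)$. Let $\nu(S)$ be its median, with $\nu(\emptyset)=-\infty$.

### C.1. Part (a)

Choose $\lambda'$ with $\lambda_+<\lambda'<\lambda_-$, and choose $x_0$ with $f(x_0)/F(x_0)\ge\lambda'$. The function $(f/F)/(-\log F)$ is positive and continuous, and tends to $\lambda_+$ at infinity. It is therefore at least some $\kappa>0$ on $[x_0,\infty)$.

Put $Y=-\log H_S$. Considering whether some $x-\theta_i$ is at most $x_0$ gives
$$-Y'(x)=\sum_{i\in S}\frac{f(x-\theta_i)}{F(x-\theta_i)}\ge\min\{\lambda',\kappa Y(x)\}.$$
We have $Y(\nu(S))=\log2$. Moving left from the median, $Y$ is therefore at least $\lambda'/\kappa$ after a distance $d_0$ that depends only on $F$. From there it grows at rate at least $\lambda'$. Thus $H_S(\nu(S)-d)\le e^{-\lambda'(d-d_0)}$ for $d\ge d_0$.

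It follows that $\mathbb E\,e^{\lambda_+(\nu(S)-M_S)^+}\le C$ for some $C\ge2$ depending only on $F$. Also $\bar F(x-d)\le e^{\lambda_+d}\bar F(x)$ for $d\ge0$. Hence, for $i\notin S$,
$$P(i\mid S\cup\{i\})=\mathbb E\,\bar F(M_S-\theta_i)\le C\,\bar F(\nu(S)-\theta_i).\tag{6}$$

Now modify AGS. A proposal with demand $q_i$ receives the *tolerance* $t_i$ defined by $\bar F(t_i-\theta_i)=q_i$. In Line 5, take the player $k$ of least tolerance and reject it if $\nu(S\setminus\{k\})\ge t_k$.

After a rejection of tolerance $t$, the held players of tolerance at least $t$ always have median at least $t$. The proof is that of Lemma 3 with the order reversed. By (6), a player rejected with demand $q$ has chance at most $Cq$ at that arm whenever it is later elsewhere. In particular, a rejection at aspiration $b$ implies $u_{\min}\le Cb$, so the algorithm terminates.

At termination, let $k$ have least tolerance in a held set $S$. Then $\nu(S\setminus\{k\})<t_k$, so $H_S(t_k)\ge\frac12(1-q_k)\ge\frac14$. Every $i\in S$ therefore satisfies
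$$P(i\mid S)\ge\bar F(t_i-\theta_i)\,H_S(t_k)\ge q_i/4.$$
So player $i$ earns at least $b_i/4$. As in Theorem 1, moving gives it at most $C(1+\gamma)b_i$. The output is $4C(1+\gamma)$-stable. □

### C.2. Part (b)

Assume $\lambda_+\ge\lambda_-$. For a nonempty set $R$ of rivals with fixed skills, let $I_R(D)$ be the probability that an applicant of skill $-D$ beats all of them.

**Lemma 7.** *Suppose $H_R(x)/H_{R'}(x)\to0$ as $x\to-\infty$. If $\lambda_+=\infty$ or $|R'|=1$, then $I_R(D)/I_{R'}(D)\to0$ as $D\to\infty$.*

**Proof.** Given $\eta>0$, choose $x_1$ with $H_R\le\eta H_{R'}$ on $(-\infty,x_1]$. Then
$$I_R(D)\le\eta I_{R'}(D)+\bar F(x_1+D).$$
Since $I_{R'}(D)=\mathbb E\,\bar F(M_{R'}+D)$, Fatou's lemma gives
$$\liminf_{D\to\infty}\frac{I_{R'}(D)}{\bar F(x_1+D)}\ge\mathbb E\bigl[e^{\lambda_+(x_1-M_{R'})};\,M_{R'}<x_1\bigr].$$
If $\lambda_+=\infty$, the right side is infinite because $\Pr(M_{R'}<x_1)>0$. If $\lambda_+<\infty$, then $F(x)\ge F(0)e^{\lambda_+x}$ for $x\le0$. So $\mathbb E\,e^{-\lambda_+\xi}=\infty$, and the right side is infinite for $|R'|=1$. Letting $\eta\to0$ finishes the proof. □

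Fix $\alpha\ge1$. We use the conventions on values from Section 4.3 and remove them in the same way.

Both constructions have a central arm $g$ and use *relays*. A relay consists of a probe $x$, a loader $y$, and an arm $g'$ that only they use. Both also use $g$. The loader values $g$ at $1$ and $g'$ at $2\alpha$. The probe values $g'$ at $1$.

After all skills at $g$ are fixed, give the probe a large skill advantage at $g'$. Choose it so that the loader's payoff against the probe is below $1/\alpha$ times its least possible payoff at $g$. In every $\alpha$-stable assignment,
$$y\text{ is at }g\iff x\text{ is at }g'.\tag{7}$$
The probe's payoff at $g'$ always lies in $[1/2,1]$.

*Case 1: $\lambda_-<\infty$.* Use one relay and two guests. Each guest has skill $0$ and value $1$ at $g$, and a private arm of value $1/(4\alpha)$. Give the loader a skill $b>0$ at $g$ such that a guest beats it with probability below $1/(4\alpha^2)$.

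Let $R$ be the two guests and $R'=\{y\}$. Since $F(x)^2/F(x-b)\le e^{\lambda_-b}F(x)$, Lemma 7 applies. We can give the probe a skill $-D\le0$ and a value $\rho$ at $g$ with
$$\rho I_R(D)<\frac1{2\alpha},\qquad\rho I_{R'}(D)>\alpha.$$

Consider an $\alpha$-stable assignment. If $y$ is at $g$, both guests are at their private arms. Then $x$ must be at $g$, contradicting (7). If $y$ is not at $g$, each guest has chance at least $1/3$ there, so both are at $g$. Then $x$ must be at $g'$, again contradicting (7).

*Case 2: $\lambda_-=\lambda_+=\infty$.* Use one guest $h$, with skill $1$ and value $1$ at $g$, and $k$ relays $(x_t,y_t,g'_t)$. At $g$, loaders have skill $0$ and probes have skill $-D$. Choose $k$ so that the probability $\varphi$ that $h$ beats all loaders is below $1/(2\alpha^2)$. Give $h$ a private arm of value $v$ with $\alpha\varphi<v<1/(2\alpha)$.

Let $R_t=\{h,y_1,\dots,y_{t-1}\}$ and $R'_t=\{y_1,\dots,y_t\}$. Then $H_{R_t}(x)/H_{R'_t}(x)=F(x-1)/F(x)\to0$ as $x\to-\infty$. By Lemma 7, for large $D$ we can give each $x_t$ a value $\rho_t$ at $g$ with
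$$\rho_tI_{R_t}(D)<\frac1{2\alpha},\qquad\frac{\rho_tI_{R'_t}(D)}{k}>\alpha.$$
Take $D$ also so large that $h$ beats all $k$ probes with probability at least $1/2$.

Consider an $\alpha$-stable assignment. If $h$ is at $g$, induction on $t$ puts each $x_t$ at $g'_t$ and each $y_t$ at $g$. Then $h$ earns at most $\varphi$, and its private arm violates stability.

If $h$ is not at $g$, suppose some $x_t$ is at $g'_t$, and take the largest such $t$. Only loaders in $R'_t$ can be at $g$. By symmetry among the probes, the chance of $x_t$ at $g$ is at least $I_{R'_t}(D)/k$. It could then earn more than $\alpha$ there, a contradiction. So all probes are at $g$, and by (7) no loader is. Now $h$ can earn at least $1/2>\alpha v$ at $g$, which violates stability. □
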